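# A sharp label rate for game-theoretic $p$-Laplacian learning with continuous densities in dimensions $d\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many random labels the game-theoretic $p$-Laplacian, $2<p<\infty$, needs on a random geometric graph with $n$ vertices, label rate $\beta\gg 1/n$, and vanishing bandwidth $\varepsilon\gg(\log n/n)^{1/d}$. Calder and Drenska proved consistency for all positive continuous densities when $\mu=\beta n\varepsilon^d\ge C\log n$, so that every vertex has a labeled neighbor, and asked what happens without this assumption. We show that in dimensions $d\ge3$ the method is consistent for all positive continuous densities if and only if $\liminf\mu\log^d(1/\varepsilon)>0$. Below this threshold, for a Baire generic density, an entire class is lost along a subsequence. This can happen with $n/(\log n)^{d+3}$ noiseless labels, in a regime where both $p=2$ and $p=\infty$ are consistent. The proof uses small ripples in the density to give the tug-of-war game a nonlinear drift, and Toom's stability theorem to show that a player can then avoid the labels.

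## 1 Introduction

Semi-supervised learning is meant for problems in which data are plentiful and labels are scarce. Graph-based methods join similar data points by edges, and extend the labels by solving a discrete elliptic equation. The game-theoretic $p$-Laplacian, which mixes the graph Laplacian with the graph $\infty$-Laplacian, was brought into this field because it can remain well-posed with very few labels [4].

Calder and Drenska [5] asked whether the method is also *consistent*, that is, whether it recovers the true label function $g$. In their geometric model, $n$ points are drawn from a positive continuous density on a Lipschitz domain in $\mathbb R^d$. Points within distance $\varepsilon$ are joined, and each point is labeled with probability $\beta$. The expected number of labeled neighbors of a vertex is then of order
$$\mu=\beta n\varepsilon^d .$$
They obtained an error of order $\varepsilon\log(1/\varepsilon)$ for Lipschitz $g$ when $\mu\ge C\log n$. At this rate every vertex has a labeled neighbor, and the first open problem in [5] is to relax that assumption. Given the purpose of the method, one might hope that far fewer labels suffice.

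In this paper we show that, in the generality of [5] and for $d\ge3$, only logarithmic factors can be saved. We assume throughout that $2<p<\infty$, $\varepsilon\to0$, $n\varepsilon^d\gg\log n$ and $\beta n\to\infty$. For $d\ge2$ we prove that, with high probability, the learned function $u$ satisfies
$$\max|u-g|\le C\operatorname{Lip}(g)\,\varepsilon\log(1/\varepsilon)\exp\big(C\mu^{-1/d}\big).$$
For $d\ge3$ we show that the exponential factor is needed, using densities that depend on $\varepsilon$ and are as close to uniform as we like. Our main result concerns a fixed density. For $d\ge 3$, the average error tends to zero for every positive continuous density and every Lipschitz $g$ if and only if
$$\liminf_{n\to\infty}\ \mu\log^d(1/\varepsilon)>0. \tag{1.1}$$
Thus, when $\varepsilon$ is polynomially small, the label rate in [5] can be lowered by a factor of order $(\log n)^{d+1}$, and no further.

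When (1.1) fails, the method can fail completely. There is then a continuous density for which, along a subsequence, 99% of the points are misclassified, although the two classes are a ball and its complement. The bad densities form a dense $G_\delta$ set, which depends on the sequences $\varepsilon$ and $\beta$. We do not claim a lower bound for a fixed smooth density, or for $d=2$.

### 1.1 Outline

Section 2 introduces the method and reviews related work. In Section 3 we prove the consistency results, starting with general graphs and then specializing to geometric graphs. In Section 4 we construct the rippled densities and prove the lower bounds. Section 5 lists some open problems.

## 2 Semi-supervised learning and tug-of-war games

### 2.1 The game-theoretic $p$-Laplacian

Consider a finite connected graph with vertex set $\mathcal X$, symmetric weights $w_{xy}\ge0$, degrees $d_x=\sum_yw_{xy}$, and neighborhoods $N_x=\{y:w_{xy}>0\}$. Fix $2<p<\infty$ and set
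$$\alpha=\frac1{p-1},\qquad\lambda=1-\alpha,\qquad s=\frac\lambda2 .$$
We define
$$Tf(x)=\frac{\alpha}{d_x}\sum_y w_{xy}f(y)+s\Big(\max_{N_x}f+\min_{N_x}f\Big).$$
The game-theoretic $p$-Laplacian, normalized as in [5], is $I-T$. Given a nonempty labeled set $\Gamma\subset\mathcal X$ and labels $g$, the learned function solves
$$u=Tu\ \text{ in }\mathcal X\setminus\Gamma,\qquad u=g\ \text{ on }\Gamma. \tag{2.1}$$
A solution exists by Brouwer's theorem, and Lemma 3.1 gives uniqueness. For labels in $\{0,1\}$, the predicted class is $\mathbf 1_{u\ge1/2}$.

### 2.2 Label rates and consistency

Tug-of-war with noise is due to Peres and Sheffield [14], and the graph operator appears in [13]. Calder [4] proved that a version of it is well-posed with finitely many labels when the continuum exponent exceeds $d$ and the density is smooth. Arroyo, Blanc and Parviainen [1] later proved Hölder estimates and convergence on data clouds with Lipschitz densities; see also Han and Liu [8]. For the variational $p$-Laplacian we refer to [15].

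Growing label sets were studied for $p=2$ by Calder, Slepčev and Thorpe [6]. For $C^2$ densities, and under conditions on the bandwidth, they located the threshold at $\beta\sim\varepsilon^2$. They suggested that their approach should extend to the game-theoretic operator.

The closest results to ours are Theorem 4.17 and Corollary 4.18 of [5], described above, which need only a continuous density. We are not aware of an earlier consistency result at lower label rates in that generality, or of a matching lower bound.

### 2.3 Ratchets and cellular automata

Our lower bound borrows several ideas. The first is Parrondo's paradox [9], according to which a random mixture of fair games can be biased. Here the two games are a reversible random walk and tug-of-war. We compute their bias with correctors, as in homogenization, and exploit it with a perturbed test function [7]. The resulting strategy is in the spirit of Blackwell's approachability theorem [3].

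A bias in one direction is not enough for our argument, since the opponent could steer the token sideways into a label. We arrange for a player to be able to force motion in any one of several directions that sum to zero. The positions from which he can avoid the labels are then described by a noisy monotone cellular automaton, to which Toom's stability theorem [16, 17] applies.

## 3 Consistency results

### 3.1 Results on general graphs

Let $u$ solve (2.1). Following [5], we move a token $X_0=x,X_1,\dots$ on the graph. With probability $\alpha$ it takes a random walk step. With probability $s$, Carol moves it to a neighbor that maximizes $u$. With probability $s$, Paul moves it to a neighbor of his choice, which may depend on the history $\mathcal F_i$. We let the process continue after the first time $\tau$ at which it hits $\Gamma$. Since $\alpha>0$, every vertex is visited almost surely.

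**Lemma 3.1.**

(a) *For every strategy of Paul and every stopping time $\sigma$, we have $u(x)\le\mathbb E\,u(X_{\sigma\wedge\tau})$.*

(b) *If Paul's move maximizes $f$, then $\mathbb E[f(X_{i+1})\mid\mathcal F_i]\ge Tf(X_i)$. If it minimizes $f$, the reverse inequality holds.*

(c) *If $u'$ solves (2.1) with labels $g'\ge g$, then $u'\ge u$.*

*Proof.* Part (a) is the argument of [5, Lemmas 4.2 and 4.3]. Paul's move yields at least $\min_{N_{X_i}}u$, so $u(X_{i\wedge\tau})$ is a bounded submartingale. Part (b) holds because Carol's move yields a value of $f$ between its minimum and maximum over $N_{X_i}$. For (c), let Paul minimize $u'$. Then $u(x)\le\mathbb Eg(X_\tau)\le\mathbb Eg'(X_\tau)\le u'(x)$. ∎

The strategies constructed below work whatever Carol does. Since $-u$ solves (2.1) with labels $-g$, they bound $u$ from both sides.

**Lemma 3.2.** *Suppose that $\mathcal X\subset\mathbb R^d$ and that all edges are shorter than $\varrho$. Suppose that from each vertex $y\in B(x,2k\varrho)$, Paul can reach $\Gamma$ without leaving $B(y,\varrho)$ with probability at least $q$. Then he has a strategy from $x$, not depending on $k$, for which*
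$$\mathbb P(|X_\tau-x|\ge2k\varrho)\le(1-q)^k.$$

*Proof.* Paul makes repeated attempts, starting a new one whenever the token leaves the current ball. Each attempt moves the token by less than $2\varrho$. Each of the first $k$ attempts succeeds with conditional probability at least $q$. ∎

### 3.2 Geometric graphs

#### 3.2.1 Main assumptions

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with Lipschitz boundary. Let $\mathcal D$ be the set of positive continuous probability densities on $\overline\Omega$, with the uniform metric.

- **(H1)** The vertices $x_1,\dots,x_n$ are i.i.d. with density $\rho\in\mathcal D$. Each belongs to $\Gamma$ independently with probability $\beta$.
- **(H2)** The sequences $\varepsilon=\varepsilon_n$ and $\beta=\beta_n$ satisfy $\varepsilon\to0$, $n\varepsilon^d/\log n\to\infty$ and $\beta n\to\infty$.
- **(H3)** (General geometric graphs) For a fixed $c_0\in(0,1]$, we have $w_{xy}>0$ if $|x-y|<c_0\varepsilon$, and $w_{xy}=0$ if $|x-y|\ge\varepsilon$.
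- **(H4)** ($\varepsilon$-graphs) We have $w_{xy}=\eta(|x-y|/\varepsilon)$. The kernel $\eta$ is positive, nonincreasing and Lipschitz on $[0,1)$, vanishes on $[1,\infty)$, and satisfies $\int_{\mathbb R^d}\eta(|z|)\,dz=1$.

Note that (H4) implies (H3) and allows the indicator kernel. Loops may be kept or discarded.

We write w.h.p. for an event, concerning the graph and $\Gamma$, whose probability tends to one. Probabilities in the game are conditional on the graph and $\Gamma$. The constants $C,c>0$ may depend on all fixed parameters, but not on $n$ or $g$.

We use two standard properties of Lipschitz domains. First, $|\Omega\cap B(y,r)|\ge cr^d$ for $y\in\Omega$ and $r\le1$. Second, any $x,y\in\Omega$ are joined by a curve in $\Omega$ of length at most $C|x-y|$.

#### 3.2.2 General geometric graphs

Let $R_0=C_0(1+\mu^{-1/d})$ for a large constant $C_0$, and note that $R_0\varepsilon\to0$. We call a vertex *covered* if it is within distance $R_0\varepsilon$ of $\Gamma$.

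**Lemma 3.3.** *Assume (H1)–(H3) and fix $h>0$. The following hold w.h.p.*

(a) *Every point of $\Omega$ is within $c_0\varepsilon/8$ of a vertex. Any two vertices $x,y$ are joined by a path of at most $C(1+|x-y|/\varepsilon)$ edges, each of length at most $c_0\varepsilon/2$.*

(b) *Every vertex is joined to $\Gamma$ by a path of at most $h/\varepsilon$ edges.*

(c) *Every path of uncovered vertices has Euclidean diameter at most $R_0\varepsilon\log(1/\varepsilon)$.*

*Proof.* By a union bound over a net, the first claim in (a) fails with probability at most $C\varepsilon^{-d}e^{-cn\varepsilon^d}\to0$. For the second, mark points with spacing at most $c_0\varepsilon/4$ on a curve from $x$ to $y$, and replace each by a nearest vertex. Since $\beta n\to\infty$, the set $\Gamma$ is w.h.p. $h'$-dense in $\Omega$ for each fixed $h'>0$. Together with (a), this gives (b).

For (c), tile $\mathbb R^d$ by cubes of diameter $R_0\varepsilon/2$. Their sides exceed $\varepsilon$ if $C_0$ is large. For each cube $Q$ meeting $\Omega$, fix $y_Q\in Q\cap\Omega$, and call $Q$ empty if $B(y_Q,R_0\varepsilon/2)$ contains no label. A cube that contains an uncovered vertex is empty.

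Among any $k$ cubes meeting $\Omega$, at least $ck$ have disjoint balls. Hence all $k$ are empty with probability at most $\exp(-ck\mu R_0^d)\le\exp(-cC_0^dk)$, where $c$ does not depend on $C_0$. There are at most $C\varepsilon^{-d}3^{dk}$ chains of $k$ distinct such cubes in which consecutive cubes touch. Take $k=\lceil\log(1/\varepsilon)\rceil$ and $C_0$ large. Then w.h.p. no chain consists of empty cubes. A path violating (c) would produce such a chain after loop erasure. ∎

We can now prove our first consistency result.

**Theorem 3.4.** *Assume (H1)–(H3). Then w.h.p., for every Lipschitz $g$,*
$$\max_{\mathcal X}|u-g|\le C\operatorname{Lip}(g)\,\varepsilon\log(1/\varepsilon)\exp\big(C\mu^{-1/d}\big).$$

*Proof.* Paul plays arbitrarily until the token reaches a covered vertex. He then tries to follow a path of at most $CR_0$ edges to a label, and wins all the required tosses with probability at least $q=s^{CR_0}$. By Lemma 3.3(c), Lemma 3.2 applies for every $k$ with $\varrho=CR_0\varepsilon\log(1/\varepsilon)$. Lemma 3.1 gives
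$$u(x)-g(x)\le\operatorname{Lip}(g)\,\mathbb E|X_\tau-x|\le 2\operatorname{Lip}(g)\varrho/q.$$
The same bound holds for $g(x)-u(x)$. ∎

In particular, the error rate of [5] already holds when $\mu$ is bounded below. Lemma 3.3 and Theorem 3.4 use only positive upper and lower bounds on $\rho$. They therefore apply also to densities that vary with $n$ within such bounds.

#### 3.2.3 The $\varepsilon$-graphs

For a fixed continuous density, the cost $s^{CR_0}$ can be improved to $e^{-o(R_0)}$ in the interior. To show this, we compare $T$ with a continuum operator at unit scale. For a continuous function $\psi:\mathbb R^d\to[\frac12,\frac32]$, define
$$KF(y)=\int\eta(|z|)F(y+z)\,dz,$$
$$\mathcal T_\psi F(y)=\alpha\frac{K(\psi F)(y)}{K\psi(y)}+s\Big(\max_{|z|\le1}F(y+z)+\min_{|z|\le1}F(y+z)\Big).$$
We call a vertex *interior* if its distance to $\partial\Omega$ exceeds $2\varepsilon$.

**Lemma 3.5.** *Assume (H1), (H2) and (H4), with $\rho$ proportional to $\rho_0(x)\psi(x/\varepsilon)$ for a fixed $\rho_0\in\mathcal D$. Fix $\delta>0$. Then w.h.p., for every Lipschitz $F$ and every interior vertex $x$, the function $f=F(\cdot/\varepsilon)$ satisfies*
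$$|Tf(x)-\mathcal T_\psi F(x/\varepsilon)|\le\delta\operatorname{Lip}\big(F;B(x/\varepsilon,2)\big).$$

*Proof.* Fix a small $h>0$ and tile space by cubes of side $h\varepsilon$. By Chernoff's bound and (H2), w.h.p. every cube $Q\subset\Omega$ contains between $(1-h)n\int_Q\rho$ and $(1+h)n\int_Q\rho$ vertices. We work on this event. We may assume that $f(x)=0$ and that the Lipschitz constant is $1$.

Every point of $B(x,\varepsilon)$ is within $Ch\varepsilon$ of $N_x$. So the two maxima differ by at most $Ch$, as do the two minima.

The bounded functions $\eta(|\cdot-x|/\varepsilon)$ and $\eta(|\cdot-x|/\varepsilon)f$ oscillate by at most $Ch$ on each cube not meeting $\partial B(x,\varepsilon)$. The cubes meeting this sphere have total volume at most $Ch\varepsilon^d$. Hence the sum of either function over $\mathcal X$ equals $n$ times its integral against $\rho$, up to an error $Chn\varepsilon^d$. Also $d_x\ge cn\varepsilon^d$.

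Finally, $\rho_0(y)/\rho_0(x)\to1$ uniformly for $|y-x|\le\varepsilon$. The total error is therefore $Ch+o(1)$, and we take $h$ small. ∎

**Theorem 3.6.** *Assume (H1), (H2), (H4) and (1.1), with $\rho$ fixed. Let $\Omega'\subset\Omega$ be compact and let $0<\delta<1$. Then w.h.p., for every bounded $g$ and every $x\in\mathcal X\cap\Omega'$,*
$$|u(x)-g(x)|\le\sup_{|y-x|<\varepsilon^{1-\delta}}|g(y)-g(x)|+\varepsilon\|g\|_\infty .$$

*Proof.* By (1.1), we have $R_0\le C_1\log(1/\varepsilon)$. Fix $\gamma\in(0,1)$ with $\gamma C_1\le\delta/4$, and set $L=2/(\lambda\gamma)$.

Given a label $\varepsilon z$, let $r=|y-z|$ and $F(y)=e^{-\gamma r}$. By the symmetry of the kernel, $Kr\le\sqrt{r^2+1}\le r+1/(2r)$. For $r\ge L$, Jensen's inequality gives
$$\mathcal T_1F\ge\Big(\alpha\big(1-\tfrac{\gamma}{2r}\big)+\lambda\cosh\gamma\Big)F\ge\Big(1+\frac{\lambda\gamma^2}4\Big)F.$$
The Lipschitz constant of $F$ on $B(y,2)$ is at most $e^2F(y)$. By Lemma 3.5 with $\psi=1$, w.h.p. $Tf\ge f$ at all interior vertices with $r\ge L$, for every choice of $z$.

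Start the token in a fixed compact neighborhood of $\Omega'$ in $\Omega$. Paul waits for a covered vertex and selects a label with $r\le R_0$. He then maximizes $f$ until $r\le L$ or $r\ge R_0+L$. By Lemma 3.1(b) and optional stopping, the first alternative has probability at least
$$e^{-\gamma R_0}-e^{-\gamma(R_0+L)}\ge\tfrac12\varepsilon^{\delta/4}.$$
From there he follows a path to the label with probability at least $s^{CL}$.

Thus Lemma 3.2 applies with $q=c\varepsilon^{\delta/4}$, $\varrho=C\varepsilon\log^2(1/\varepsilon)$ and $k=\lceil\varepsilon^{-\delta/2}\rceil$. For large $n$ it gives $\mathbb P(|X_\tau-x|\ge\varepsilon^{1-\delta})\le\varepsilon/2$. We conclude by applying Lemma 3.1(a) to $u$ and $-u$. ∎

## 4 Lower bounds

We assume (H1), (H2) and (H4) throughout this section.

### 4.1 The drift created by a ripple

A *trigonometric polynomial* is a real-valued finite sum $\varphi(y)=\sum_k\hat\varphi(k)e^{ik\cdot y}$, with arbitrary frequencies $k\in\mathbb R^d$. We write $\langle\varphi\rangle=\hat\varphi(0)$ for its mean. Our aim is to find the speed at which a player can move in a given direction when $\psi=1+a\varphi$, where $\langle\varphi\rangle=0$ and $a>0$ is small.

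For a unit vector $\xi$, let $\nabla'$ be the component of the gradient orthogonal to $\xi$, and set
$$SF=\tfrac12\big(F(\cdot+\xi)+F(\cdot-\xi)\big),\qquad DF=\tfrac12\big(F(\cdot+\xi)-F(\cdot-\xi)\big),$$
$$JF(y)=\int\eta(|z|)(\xi\cdot z)F(y+z)\,dz,\qquad A=I-\alpha K-\lambda S.$$
The function $m(t)=\int\eta(|z|)\cos(tz_1)\,dz$ is even and real analytic. It satisfies $m(0)=1$ and $m(t)<1$ for $t\ne0$. The operator $A$ has symbol $1-\alpha m(|k|)-\lambda\cos(k\cdot\xi)\ge\alpha(1-m(|k|))$, so it is invertible on trigonometric polynomials of mean zero. We define
$$\chi_1=\alpha A^{-1}J\varphi,\qquad v_1=\nabla'\chi_1,\qquad\varphi^*=\alpha A^{-1}(\varphi-K^2\varphi),$$
$$G=K(\varphi\chi_1)-(K\varphi)(K\chi_1+J\varphi),$$
and
$$H_\varphi(\xi)=\alpha\big\langle(\varphi^*-K\varphi)G\big\rangle+s\big\langle\varphi^*D|v_1|^2+v_1\cdot\nabla^2\chi_1\,v_1\big\rangle. \tag{4.1}$$
The function $H_\varphi$ is continuous on the unit sphere. The next lemma identifies $a^3H_\varphi(\xi)$ as the speed in the direction $\xi$.

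**Lemma 4.1.** *Let $\varphi$ be a trigonometric polynomial of mean zero. For small $a$ there are trigonometric polynomials $\chi_\xi$, continuous in $\xi$ in the uniform norm and with $\|\chi_\xi\|_{C^1}\le Ca$, such that $F_\xi(y)=\xi\cdot y+\chi_\xi(y)$ satisfies*
$$\mathcal T_{1+a\varphi}F_\xi=F_\xi+a^3H_\varphi(\xi)+O(a^4),$$
*uniformly in $y$ and $\xi$.*

*Proof.* Let $F=\xi\cdot y+\chi$ with $\|\chi\|_{C^3}\le Ca$, and write $v=\nabla'\chi$. Since $\nabla F=\xi+O(a)$, the maximum of $F(y+z)$ over $|z|\le1$ is attained at a point $z=\sqrt{1-|w|^2}\,\xi+w$ with $w\perp\xi$ and $|w|\le Ca$. At such points,
$$F(y+z)=\xi\cdot y+1+\chi+\tfrac12|v|^2-\tfrac12|w-v|^2+\tfrac12w\cdot Ew+O(a^4),$$
where $E=\nabla^2\chi-(\partial_\xi\chi)I$, and $\chi,v,E$ are evaluated at $y+\xi$. We have $w\cdot Ew=v\cdot Ev+O(a^2|w-v|)$, so $w=v$ gives the maximum up to $O(a^4)$.

Applying this also to $-F$, we find that half the sum of the maximum and the minimum is
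$$\xi\cdot y+S\chi+\tfrac12D|v|^2+\mathcal C[\chi]+O(a^4),\qquad \mathcal C[\chi]=\tfrac12S(v\cdot\nabla^2\chi\,v)-\tfrac12D(|v|^2\partial_\xi\chi).$$
For the random walk term, set $P\chi=K(\varphi\chi)-(K\varphi)(K\chi)$. Then
$$\frac{K((1+a\varphi)F)}{1+aK\varphi}=\xi\cdot y+K\chi+a\,\frac{J\varphi+P\chi}{1+aK\varphi}.$$

Now take $\chi=a\chi_1+a^2\chi_2+a^3\chi_3$. Since $G=P\chi_1-(K\varphi)(J\varphi)$, we obtain
$$\mathcal T_{1+a\varphi}F-F=a(\alpha J\varphi-A\chi_1)+a^2(U_2-A\chi_2)+a^3(U_3-A\chi_3)+O(a^4),$$
where
$$U_2=\alpha G+sD|v_1|^2,\qquad U_3=\alpha(P\chi_2-GK\varphi)+\lambda D(v_1\cdot\nabla'\chi_2)+\lambda\mathcal C[\chi_1].$$

The first order term vanishes by the choice of $\chi_1$. The symbols of $K$ and $A$ are even, and that of $J$ is odd. Hence each term of $\langle G\rangle$ is a sum of $|\hat\varphi(k)|^2$ times an odd function of $k$, and vanishes. Since $D$ annihilates means, $\langle U_2\rangle=0$. We may therefore set $\chi_2=A^{-1}U_2$ and $\chi_3=A^{-1}(U_3-\langle U_3\rangle)$.

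Finally,
$$\alpha\langle P\chi_2\rangle=\alpha\langle(\varphi-K^2\varphi)\chi_2\rangle=\langle\varphi^*U_2\rangle,$$
which gives $\langle U_3\rangle=H_\varphi(\xi)$. All frequencies lie in a finite set that does not depend on $\xi$, and all coefficients are continuous in $\xi$. This gives the uniformity. ∎

We next show that the speed can be a nonlinear function of the direction, for every admissible $p$ and $\eta$.

**Lemma 4.2.** *There are a mean zero trigonometric polynomial $\varphi_0$ of one variable and a continuous function $h:[-1,1]\to\mathbb R$, which is not affine, with the following property. For every unit vector $e$, the ripple $\varphi(y)=\varphi_0(e\cdot y)$ satisfies $H_\varphi(\xi)=h(e\cdot\xi)$.*

*Proof.* For any $\varphi_0$, rotation invariance shows that $H_\varphi(\xi)$ is a continuous function $h$ of $t=e\cdot\xi$. We show that $h(t)=O(t^2)$ as $t\to0$, and then choose $\varphi_0$ so that $h(1)\ne0$.

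For a scalar frequency $k\ne0$, put
$$b=\frac{1-\lambda\cos(tk)}{\alpha}\ge1,\qquad\zeta=\frac{t\,m'(k)}{b-m(k)},\qquad q=\frac{1-b\,m(k)}{b-m(k)}.$$
At the frequency $ke$, the symbols of $A$ and $J$ are $\alpha(b-m)$ and $-itm'$. Hence $\chi_1$, $K\chi_1+J\varphi$ and $\varphi^*-K\varphi$ are obtained from $\varphi$ by the multipliers $-i\zeta$, $-ib\zeta$ and $q$, respectively. The first term of (4.1) is therefore
$$-i\alpha\sum_{k_1+k_2+k_3=0}\hat\varphi_0(k_1)\hat\varphi_0(k_2)\hat\varphi_0(k_3)\,q_1\zeta_3(m_1-m_2b_3), \tag{4.2}$$
where a subscript $j$ denotes evaluation at $k_j$.

As $t\to0$ we have $\zeta=O(t)$ and $b,q=1+O(t^2)$. If we replace $q_1$ and $b_3$ by $1$, the sum vanishes by antisymmetry in $k_1,k_2$. So (4.2) is $O(t^3)$. The second term of (4.1) is $O(t^2)$, since $\chi_1=O(t)$ in $C^2$. Thus $h(t)=O(t^2)$.

Now let $t=1$, so that $v_1=0$. Take $\omega\in\{2\pi,4\pi,\dots\}$ and $k$ with $k/\omega$ irrational, and set
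$$(k_1,k_2,k_3)=(k,-k-\omega,\omega),\qquad\varphi_0(y)=\sum_{j=1}^3\sin(k_jy).$$
The only triples of frequencies with sum zero are the permutations of $\pm(k_1,k_2,k_3)$. Hence $h(1)=\alpha W/4$, where $W$ is the sum of $q_1\zeta_3(m_1-m_2b_3)$ over the six permutations of the indices.

Here $b_3=q_3=1$ and $b_1=b_2=b>1$. For $j=1,2$ we have
$$q_j-b=\frac{1-b^2}{b-m_j},\qquad1-bq_j=-m_j\frac{1-b^2}{b-m_j}.$$
The coefficient of $\zeta_3$ in $W$ is $(q_1-q_2)(m_1-m_2)$. The coefficient of $\zeta_1$ is $m_2(q_2-b)+m_3(1-bq_2)$, and that of $\zeta_2$ is obtained by exchanging $1$ and $2$. Adding these contributions gives
$$W=\frac{(1-b^2)(1-m_3)}{(b-m_1)(b-m_2)}\,V_\omega(k),$$
where
$$V_\omega(k)=\gamma\big(m(k)-m(k+\omega)\big)^2+m'(k)m(k+\omega)-m(k)m'(k+\omega),\qquad\gamma=\frac{m'(\omega)}{(1-m(\omega))^2}.$$
By continuity, it suffices to find $\omega$ for which $V_\omega$ is not identically zero.

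Suppose that $V_\omega\equiv0$. Near $k=0$, the quotient $m(k)/(m(k)-m(k+\omega))$ is well defined and has derivative $\gamma$. So for some constant $\gamma'$,
$$m(k)=(\gamma k+\gamma')\big(m(k)-m(k+\omega)\big).$$
By analyticity this holds for all $k$, and taking $k=-\omega/2$ gives $m(\omega/2)=0$.

If this happened for every $\omega$, we would have $m(\pi j)=0$ for all integers $j\ne0$. The marginal of the kernel in the variable $z_1$ would then be constant on $[-1,1]$, since all its nonconstant Fourier coefficients would vanish. This is impossible, because the marginal has integral one and is bounded by $C(1-z_1^2)^{(d-1)/2}$. ∎

In three or more dimensions we can superpose these ripples without interaction. For an integer $\ell\ge2$, let
$$\nu_j=\big(\cos(2\pi j/\ell),\sin(2\pi j/\ell),0,\dots,0\big),\qquad j=1,\dots,\ell.$$
These vectors sum to zero. For $d\ge3$ they are orthogonal to $e_d$, and we also regard them as vectors in $\mathbb R^{d-1}$.

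**Proposition 4.3.** *Let $d\ge3$. There are $\ell\ge2$ and a mean zero trigonometric polynomial $\varphi$ such that $H_\varphi>0$ on each of the arcs*
$$I_j=\{\cos\vartheta\,e_d+\sin\vartheta\,\nu_j:0\le\vartheta\le\pi/2\}.$$

*Proof.* Let $h$ be as in Lemma 4.2. The Funk–Hecke formula [2] provides numbers $h_\ell$ such that
$$\int_{S^{d-1}}h(e\cdot\xi)Y(e)\,de=h_\ell Y(\xi)$$
for every spherical harmonic $Y$ of degree $\ell$. Since spherical harmonics are complete and $h$ is not affine, $h_\ell\ne0$ for some $\ell\ge2$.

We perturb a sectoral harmonic, much as in Lewy's work on nodal domains [11], and take
$$Y(\xi)=\operatorname{Re}(\xi_1+i\xi_2)^\ell+\delta\operatorname{Re}(\xi_d+i\xi_1)^\ell.$$
On $I_j$ the first term is $\sin^\ell\vartheta$, and the second equals $\delta$ at $\vartheta=0$. So $Y>0$ on all the arcs for small $\delta>0$.

By the Funk–Hecke formula, $Y$ is a uniform limit of Riemann sums $\sum_ic_ih(e^{(i)}\cdot\xi)$. Choose one that is positive on the arcs. Since $d\ge3$, a small perturbation makes any three of the $e^{(i)}$ linearly independent. Using real cube roots, set
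$$\varphi(y)=\sum_ic_i^{1/3}\varphi_0(e^{(i)}\cdot y).$$

By (4.1), $H_\varphi(\xi)$ is a cubic form in the coefficients of $\varphi$, and involves only triples of frequencies with sum zero. By linear independence, the members of such a triple all come from the same $i$. Therefore $H_\varphi(\xi)=\sum_ic_ih(e^{(i)}\cdot\xi)$. ∎

### 4.2 Steering the token

From now on $d\ge3$, and $\ell,\varphi$ are as in Proposition 4.3. Let $\Xi$ consist of the arcs $I_j$ and all unit vectors at distance at most $16\kappa$ from some $\nu_j$. We choose $\kappa\in(0,\frac1{16})$ so small that $H_\varphi>0$ on the compact set $\Xi$. The number $\kappa$ depends only on $p,d,\eta$.

We will use the following property:
$$\text{for every unit vector }e\text{ there is }\xi\in\Xi\text{ with }\xi\cdot e\ge4\kappa. \tag{4.3}$$
Indeed, $\nu_j\cdot e\ge0$ for some $j$, and we can normalize $\nu_j+8\kappa e$.

Fix any sufficiently small $a>0$. Then $|a\varphi|\le\frac12$ and $\|\chi_\xi\|_{C^1}\le1$. By Lemma 4.1, there is $\theta\in(0,1)$ with
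$$\mathcal T_{1+a\varphi}F_\xi\ge F_\xi+8\theta\qquad\text{for all }\xi\in\Xi. \tag{4.4}$$
Fix also $\rho_0\in\mathcal D$. Up to and including Proposition 4.8, the data are drawn from
$$\rho_{a,\varepsilon}(x)=Z^{-1}\rho_0(x)\big(1+a\varphi(x/\varepsilon)\big), \tag{4.5}$$
where $Z$ is the normalizing constant. Note that $\rho_{a,\varepsilon}\to\rho_0$ in $\mathcal D$ as $a\to0$, uniformly in $\varepsilon$.

The next lemma lets Paul advance in two directions at once. We write $Y_i=(X_i-X_0)/\varepsilon$, and let $\sigma_0$ be the first time at which the token is not interior.

**Lemma 4.4.** *The following holds w.h.p. Let $(\xi,\xi')$ be either $(e_d,\nu_j)$, or $(\xi,\xi)$ with $\xi\in\Xi$. From every vertex, Paul has a strategy such that for each $R\ge0$,*
$$\min\{\xi\cdot Y_i,\ \xi'\cdot Y_i\}\ge\theta i-R\qquad\text{for all }i\le\sigma_0 \tag{4.6}$$
*with probability at least $1-Ce^{-cR}$.*

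*Proof.* Each $v$ in the segment $[\xi,\xi']$ satisfies $\frac12\le|v|\le1$ and $v/|v|\in\Xi$. Put $\chi_v=|v|\chi_{v/|v|}$ and $F_v(y)=v\cdot y+\chi_v(y)$. By (4.4), homogeneity and Lemma 3.5, w.h.p. all the functions $f_v=F_v(\cdot/\varepsilon)$ satisfy $Tf_v\ge f_v+3\theta$ at interior vertices.

Let $y_0=X_0/\varepsilon$. For a large constant $M$, define
$$\Phi(y)=-M\log\Big(e^{-\xi\cdot(y-y_0)/M}+e^{-\xi'\cdot(y-y_0)/M}\Big),\qquad F(y)=\Phi(y)+\chi_{\nabla\Phi(y)}(y).$$
We have $\nabla\Phi\in[\xi,\xi']$ and $|\nabla^2\Phi|\le C/M$, and $v\mapsto\chi_v$ is uniformly continuous. So if $M$ is large, then on each ball $B(y,1)$ the function $F$ is within $\theta/2$ of $F_{\nabla\Phi(y)}$ plus a constant. The operator $T$ is monotone and commutes with adding constants. Hence $f=F(\cdot/\varepsilon)$ satisfies $Tf\ge f+2\theta$ at interior vertices.

Let Paul maximize $f$. Before $\sigma_0$, the increments of $Z_i=f(X_i)-f(X_0)-\theta i$ are bounded by $4$ in absolute value. By Lemma 3.1(b), their conditional means are at least $\theta$. Thus $\exp(-\theta Z_{i\wedge\sigma_0}/16)$ is a supermartingale, and
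$$\mathbb P\Big(\inf_{i\le\sigma_0}Z_i<-t\Big)\le e^{-\theta t/16}.$$
Since $f(X_i)-f(X_0)$ is within a constant of $\min\{\xi\cdot Y_i,\xi'\cdot Y_i\}$, the lemma follows. ∎

### 4.3 Avoiding the labels

We now pass to a coarser game. Set $\Theta=(d+2)/\theta$ and $L=(2\Theta+1)/\theta+1$. For $R\ge1$, divide space into blocks
$$Q(z,t)=\varepsilon R\Big(\big(z+[0,1)^{d-1}\big)\times[\Theta t,\Theta(t+1))\Big),\qquad z\in\mathbb Z^{d-1},\ t\in\mathbb Z.$$
We call $t$ the *layer* of the block. Let
$$A_j=\{z\in\mathbb Z^{d-1}:\nu_j\cdot z\ge1,\ |z|\le L+d\}.$$
These sets do not depend on $R$. Their convex hulls have no common point, because $\sum_j\nu_j=0$.

In a *round in direction $j$*, the token starts in some block $Q(z,t)$, at distance more than $(LR+2)\varepsilon$ from $\partial\Omega$. Paul uses the strategy of Lemma 4.4 for $(e_d,\nu_j)$. The round *fails* as soon as the inequality in (4.6) is violated. Otherwise it *succeeds* as soon as the token enters layer $t+2$. Rounds have three properties.

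1. A round lasts at most $LR$ steps. Indeed, (4.6) gives $e_d\cdot Y_i\ge2\Theta R$ once $i\ge(2\Theta+1)R/\theta$.
2. A round fails with probability at most $Ce^{-cR}$.
3. A successful round raises the last coordinate by at least $\Theta R\varepsilon$, and ends in a block $Q(z',t+2)$ with $z'-z\in A_j$.

To check the third property, note that the token crosses a full layer. It therefore takes at least $\Theta R$ steps, and (4.6) gives $\nu_j\cdot Y_i\ge(d+1)R$ at the end. The vector $z'-z$ is within distance $d$ of the projection of $Y_i/R$ onto $\mathbb R^{d-1}$, and $|Y_i|\le LR$.

Call a block *faulty* if it is within distance $LR\varepsilon$ of $\Gamma$. Fix a layer $t_0$ lying above $\Omega$, and declare all blocks with $t\ge t_0$ *safe*. For $t<t_0$, declare $Q(z,t)$ safe if it is not faulty and there is $j$ such that $Q(z+z',t+2)$ is safe for every $z'\in A_j$.

From a safe block, Paul plays a round in such a direction $j$. The round visits no label, and if it succeeds, it ends in another safe block. To show that most blocks are safe, we use the following theorem.

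**Theorem 4.5** (Toom [17]; see [16, Theorem 2 and Proposition 3]). *Let $A_1,\dots,A_\ell\subset\mathbb Z^{d-1}$ be finite nonempty sets whose convex hulls have no common point. Let $\Psi_0\equiv1$ and*
$$\Psi_{t+1}(z)=\max_j\min_{z'\in A_j}\Psi_t(z+z'),$$
*except that each value $\Psi_{t+1}(z)$ is replaced by $0$ independently with probability $\delta$. Then $\inf_{z,t}\mathbb P(\Psi_t(z)=1)\to1$ as $\delta\to0$.*

We also use the domination theorem of Liggett, Schonmann and Stacey [12]. It states that for each $k$ and $\delta>0$ there is $\delta'>0$ such that every $k$-dependent $\{0,1\}$-valued field on $\mathbb Z^d$ with means at most $\delta'$ is stochastically dominated by an i.i.d. field with mean $\delta$.

**Lemma 4.6.** *For every $\delta>0$ there is $\mu_0>0$ such that, if $\beta\le\frac12$ and $\mu R^d\le\mu_0$, then each block is safe with probability at least $1-\delta$.*

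*Proof.* A Bernoulli variable with mean $\beta\le\frac12$ is dominated by a Poisson variable with mean $2\beta$. So $\Gamma$ can be coupled to lie in a Poisson process on $\mathbb R^d$ of constant intensity $2\beta n\sup\rho_{a,\varepsilon}$. Adding labels can only shrink the set of safe blocks, so we may replace $\Gamma$ by this process.

The indicators of faulty blocks then form a $k$-dependent field, with $k$ independent of $R$ and $n$. Their means are at most $C\mu R^d$. For small $\mu_0$, this field is dominated by an i.i.d. field with arbitrarily small mean. For i.i.d. faults, the indicators of safe blocks in layers of a given parity, read downwards, are exactly the process in Theorem 4.5. ∎

### 4.4 Inconsistency results

We first show that the exponential factor in Theorem 3.4 is sharp, up to the constant in the exponent.

**Theorem 4.7.** *Let $d\ge3$ and $\mu\to0$. Let the density be (4.5), and let $g(x)=-x\cdot e_d$. For each $\delta>0$ there is $c>0$ such that, with probability at least $1-\delta-o(1)$,*
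$$\max_{\mathcal X}|u-g|\ge c\min\Big\{1,\ \varepsilon\exp\big(c\mu^{-1/d}\big)\Big\}.$$

*Proof.* Take $R=(\mu_0/\mu)^{1/d}$, with $\mu_0$ from Lemma 4.6. By (H2) we have $\beta\to0$, $R\to\infty$ and $R\varepsilon\to0$. Fix a ball $B(x_0,r)\subset\Omega$. With probability at least $1-\delta-o(1)$, the conclusions of Lemmas 3.3 and 4.4 hold, and the block containing $x_0$ is safe and contains a vertex $x$.

Write $Ce^{-c_1R}$ for the bound on the probability that a round fails, and set
$$k=\Big\lfloor\min\Big\{e^{c_1R/2},\frac{r}{2LR\varepsilon}\Big\}\Big\rfloor\to\infty.$$
Starting from $x$, Paul plays $k$ rounds through safe blocks, stopping early if one fails. Let $\sigma$ be the final time. The token stays in $B(x_0,3r/4)$, and $\sigma<\tau$.

For large $n$, all rounds succeed with probability at least $\frac12$. A failed round lowers the last coordinate by at most $LR\varepsilon$. Hence
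$$g(x)-\mathbb Eg(X_\sigma)\ge\big(\tfrac12k\Theta-L\big)R\varepsilon\ge kR\varepsilon.$$
On the other hand, $u(x)\le\mathbb Eu(X_\sigma)$ by Lemma 3.1. It follows that $2\max|u-g|\ge kR\varepsilon$, which gives the result. ∎

We turn to classification. Fix any ball $B(x_0,r)\subset\Omega$, and let $B=B(x_0,\kappa r)$. Let $u_B$ solve (2.1) with $g=\mathbf 1_B$. If the graph is disconnected or $\Gamma$ is empty, set $u_B\equiv1$. Then $0\le u_B\le1$. For data drawn from $\rho\in\mathcal D$, define
$$\mathcal E_n(\rho)=\mathbb E\Big[\frac1n\sum_{x\in\mathcal X}u_B(x)\Big].$$
Recovering the label function would mean that $\mathcal E_n(\rho)$ is close to $\int_B\rho$.

**Proposition 4.8.** *Let $d\ge3$. Along any subsequence on which $\mu\log^d(1/\varepsilon)\to0$, we have $\mathcal E_n(\rho_{a,\varepsilon})\to0$.*

*Proof.* Write $u=u_B$, and work on the events of Lemmas 3.3 and 4.4. We first show that the labels in $B$ have almost no influence outside $B(x_0,r/2)$. Let $M$ be the maximum of $u$ outside $B(x_0,3r/4)$.

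Suppose that $r/2\le|x-x_0|<3r/4$. By (4.3), there is $\xi\in\Xi$ with $\xi\cdot(x-x_0)\ge2\kappa r$. Apply Lemma 4.4 to $(\xi,\xi)$ with $R=\kappa r/\varepsilon$. Except with probability $Ce^{-c_2/\varepsilon}$, the token satisfies $\xi\cdot(X_i-x_0)\ge\kappa r$ until it leaves $B(x_0,3r/4)$, and so it avoids $B$. Labels outside $B$ have value $0\le M$. Lemma 3.1(a) therefore gives
$$u\le M+Ce^{-c_2/\varepsilon}\qquad\text{on }\mathcal X\setminus B(x_0,r/2). \tag{4.7}$$

Next, fix $h\in(0,r/4)$ with $h\log(1/s)\le c_2/2$. Start at a vertex outside $B(x_0,3r/4)$ at which $u=M$. By Lemma 3.3(b), it is joined to $\Gamma$ by a path with $k\le h/\varepsilon$ edges. Paul tries to follow this path, and we stop at time $k\wedge\tau$. The token cannot enter $B(x_0,r/2)$ in this time. With probability at least $s^k$, it stops at a label of value $0$. By (4.7),
$$M\le(1-s^k)M+Ce^{-c_2/\varepsilon}.$$
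Solving for $M$ and using (4.7) again, we obtain
$$u\le Ce^{-c_2/(2\varepsilon)}\qquad\text{on }\mathcal X\setminus B(x_0,r/2). \tag{4.8}$$

Now form blocks with $R=C_2\log(1/\varepsilon)$. We take $C_2$ so large that a round fails with probability at most $C\varepsilon^2$. Let $x\in B(x_0,r/2)$ be a vertex in a safe block. Paul plays rounds through safe blocks until one of them fails or ends outside $B(x_0,r/2)$. No label is visited, and there are at most $r/\varepsilon+1$ rounds. Lemma 3.1(a) and (4.8) give $u(x)\le C\varepsilon$.

By exchangeability, it follows that
$$\mathcal E_n(\rho_{a,\varepsilon})=\mathbb E\,u(x_1)\le\mathbb P(x_1\text{ is in an unsafe block})+o(1).$$
The point $x_1$ is labeled with probability $\beta\to0$. Conditional on its position and on its being unlabeled, $\Gamma$ is generated by the other $n-1$ points. Since $\mu R^d\to0$, Lemma 4.6 shows that the probability on the right tends to zero. ∎

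So far the density has varied with $n$. Our main theorem removes this dependence.

**Theorem 4.9.** *Let $d\ge3$, assume (H1), (H2) and (H4), and suppose that (1.1) fails. Then the set of $\rho\in\mathcal D$ for which*
$$\liminf_{n\to\infty}\mathcal E_n(\rho)=0$$
*is a dense $G_\delta$ subset of $\mathcal D$. For each such $\rho$ there is a subsequence along which the following limits hold in probability.*

(a) *For every bounded $g$ that vanishes outside $B$, we have $\frac1n\sum_{x}|u(x)|\to0$.*

(b) *For $g=\mathbf 1_B$, the fraction of misclassified vertices tends to $\int_B\rho$.*

*Proof.* The laws of samples of size $n$ from $\rho$ and $\rho'$ differ in total variation by at most $n\|\rho-\rho'\|_{L^1}$. So each $\mathcal E_n$ is continuous on $\mathcal D$, and the sets
$$\mathcal U_j=\{\rho\in\mathcal D:\mathcal E_n(\rho)<1/j\text{ for some }n\ge j\}$$
are open.

They are also dense. Given a neighborhood of $\rho_0\in\mathcal D$, choose $a$ so small that it contains $\rho_{a,\varepsilon}$ for every $\varepsilon$. The ball $B$ does not depend on $a$ or $\rho_0$. By Proposition 4.8, $\rho_{a,\varepsilon_n}\in\mathcal U_j$ for some $n$.

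The space $\mathcal D$ is open in the complete metric space of continuous functions on $\overline\Omega$ with integral one. By Baire's theorem $\bigcap_j\mathcal U_j$ is dense, and this is the set in the statement.

Take a subsequence on which $\mathcal E_n(\rho)\to0$. For (a), Lemma 3.1(c) gives $|u|\le\|g\|_\infty u_B$. For (b), Markov's inequality shows that the fraction of vertices with $u_B\ge\frac12$ tends to zero, while the fraction lying in $B$ tends to $\int_B\rho$. ∎

The densities with $\int_B\rho>0.99$ form a nonempty open set, so Theorem 4.9 applies to some of them. It also applies to densities arbitrarily close to the uniform one. Combining our results gives the sharp label rate.

**Corollary 4.10.** *Let $d\ge3$ and $2<p<\infty$, and assume (H1), (H2) and (H4). The following are equivalent.*

(i) $\liminf_{n\to\infty}\beta n\big(\varepsilon\log(1/\varepsilon)\big)^d>0$.

(ii) *For every $\rho\in\mathcal D$ and every Lipschitz $g$, we have $\frac1n\sum_x|u(x)-g(x)|\to0$ in probability.*

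(iii) *For every $\rho\in\mathcal D$, whenever $g$ is the indicator of a ball, the fraction of misclassified vertices tends to zero in probability.*

*Proof.* Assume (i). Theorem 3.6 gives uniform convergence on compact subsets of $\Omega$ that avoid the discontinuities of $g$. Such sets can carry mass arbitrarily close to one, and $|u|\le\|g\|_\infty$. This proves (ii) and (iii).

If (i) fails, then Theorem 4.9(a), applied to a nonzero Lipschitz function supported in $B$, contradicts (ii). Theorem 4.9(b) contradicts (iii). ∎

**Remark 4.11.** The failure comes from mixing the two operators. Let $d\ge3$, $n\varepsilon^d=\log^2n$ and $\beta=(\log n)^{-d-3}$. Then (1.1) fails, so Theorem 4.9 applies for each $2<p<\infty$. However, (ii) holds for $p=2$ and $p=\infty$.

To see this, note that w.h.p. $\Gamma$ is $C(\log n/(\beta n))^{1/d}$-dense in $\Omega$. By Lemma 3.3(a), every vertex then has a path to $\Gamma$ with at most $k=\log^2n$ edges, each of weight at least $\eta(1/2)$.

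For $p=\infty$, the solution minimizes the largest increment across an edge [10]. Hence $\max|u-g|\le2k\varepsilon\operatorname{Lip}(g)\to0$.

For $p=2$, the function $v=u-g$ vanishes on $\Gamma$. Its Dirichlet energy is at most that of $g$, which is w.h.p. at most $C\operatorname{Lip}(g)^2n^2\varepsilon^{d+2}$. Also, w.h.p. each edge lies on at most $Cn(k\varepsilon)^d$ of the paths. Applying the Cauchy–Schwarz inequality along the paths gives
$$\frac1n\sum_xv(x)^2\le C\operatorname{Lip}(g)^2k^{d+1}(n\varepsilon^d)^2\varepsilon^2\to0.$$

## 5 Conclusions and future work

For $2<p<\infty$ and $d\ge3$, we found the exact label rate at which game-theoretic $p$-Laplacian learning on $\varepsilon$-graphs is consistent for all positive continuous densities. The labeled neighbor assumption of [5] can be dropped, but the typical spacing between labels cannot exceed a constant times $\log(1/\varepsilon)$ edges. Any theorem that allows fewer labels must assume more about the density than continuity.

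Several questions remain.

1. **Two dimensions.** Theorems 3.4 and 3.6 hold for $d=2$, but we have no matching lower bound. Since $H_\varphi$ is odd, a connected subset of the circle on which it is positive lies in an open half circle. Thus Proposition 4.3 has no planar analogue.
2. **Failure for all large $n$.** Theorem 4.9 produces a subsequence. We do not know whether a single continuous density can cause the same failure along the whole sequence.
3. **Nearest neighbor graphs.** Theorem 3.4 uses only (H3), while the lower bounds use the $\varepsilon$-graph. In a $k$-nearest neighbor graph, a ripple also deforms the neighborhoods, which would change the formula (4.1) for the drift.
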